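# Generalized Least Squares Forests Without Diagonal Dominance: A Critical Exponent for Uniform Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Random forests for spatially dependent data compute their leaf values by generalized least squares (GLS). The theory of these forests, and of their prediction intervals, assumes a diagonally dominant working precision matrix. We ask what happens without this assumption. The answer is governed by one number $r^*>2$, the exponent at which the precision matrix stops being accretive on $\ell^r$. Suppose responses lie in $[-1,1]$ and every leaf holds at least a fraction $1/t$ of the sites. The largest possible leaf value is bounded in $t$ if and only if diagonal dominance holds. Otherwise, outside a logarithmic borderline case, it has exact order $t^{1/r^*}$. This yields a critical dimension. For $p$ covariates, a $\gamma$-Hölder mean and slowly shrinking balanced leaves, the forest and its out-of-bag prediction intervals are uniformly consistent if $p<\gamma r^*$. If $p>\gamma r^*$, there is a fixed model on which the maximal error diverges under every splitting rule, even with the correct covariance. For Lipschitz means, two covariates are always safe and three can be too many.

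## 1 Introduction

An ordinary regression tree averages the responses in a leaf, so its predictions stay within the range of the data. Uniform error bounds for trees rest on this local averaging [13, 1]. For spatial data, Saha *et al.* [11] replaced leaf averages by a joint GLS fit and proved $L^2$ consistency of the resulting forest, RF-GLS. Jun *et al.* [7] combined RF-GLS with the out-of-bag methods of Zhang *et al.* [16] and Lu and Hardin [9] to build a prediction interval at each covariate value. Both [11] and [7] assume that the working precision matrix is diagonally dominant. So do Young and Bühlmann [15], who obtain pointwise rates for honest weighted least squares forests when the covariates within a cluster are independent or identical.

The assumption is restrictive, and it matters particularly for intervals, because an $L^2$ bound says nothing about a given covariate value. For least squares splines, pointwise bias is controlled by the maximum norm of the fitting projection [6], and GLS weighting is known to make such fits nonlocal [14]. To our knowledge, the worst-case maximum norm of a GLS tree has not been determined. We determine its order and derive the consequences for forests, allowing bootstrap resampling and splits that depend on the responses.

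The deciding property, accretivity on $\ell^r$, is classical in semigroup theory [10] and underlies $p$-ellipticity [3]. The main new step is a converse: when accretivity fails, some partition makes the tree unstable. The proof mixes rescaled copies of one pattern with power-law weights, in the spirit of the staircase laminates of elliptic regularity theory [5].

Section 2 describes the procedures and states the results. Section 3 works out an autoregressive example, and Section 4 discusses limitations. The assumptions and proofs are in the Appendix.

## 2 Methods

### 2.1 GLS Forests and Their Prediction Intervals

We observe $Y_i=m(X_i)+\epsilon_i$ at ordered sites $i=1,\dots,n$, with $X_i\in[0,1]^p$. As in [11, 7], the working precision is $Q=L^TL$, where
$$(Lu)_i=\rho_0u_i+\dots+\rho_qu_{i-q}\qquad(i>q).$$
Let $a_j=\sum_k\rho_k\rho_{k+|j|}$ and $A=(a_{i-j})_{i,j\in\mathbb Z}$. Then $Q$ agrees with the $n\times n$ section $A_n$ outside two $q\times q$ corner blocks. Put
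$$\lambda=\min_{x}\sum_ja_j\cos(jx),\qquad \bar a=\sum_j|a_j|,\qquad \xi=a_0-\sum_{j\ne0}|a_j|.$$
We always assume $\lambda>0$. Diagonal dominance of the interior rows of $Q$ is the stronger condition $\xi>0$.

Tree $b$ draws bootstrap counts $n_{ib}$ and sets $Q_b=L^T\operatorname{diag}(n_{1b},\dots,n_{nb})L$. It partitions the cube into boxes, for instance by the dependency-adjusted (DART) criterion of [11]. If $\Phi$ is the leaf membership matrix, its leaf values are $(\Phi^TQ_b\Phi)^{-1}\Phi^TQ_bY$. We write $\hat m_b$ for this tree and $\hat m$ for the average of the $n_{tree}$ trees.

The out-of-bag residual $\hat e_i$ is $Y_i$ minus the average of $\hat m_b(X_i)$ over the trees with $n_{ib}=0$. Let the weight $v_i(x)$ be proportional to the number of those trees in which $X_i$ and $x$ share a leaf, with $\sum_iv_i(x)=1$. For a Gaussian kernel $\mathbb K_h$, set
$$\hat F_n(e\mid x)=\sum_iv_i(x)\int_{-\infty}^e\mathbb K_h(\hat e_i-z)\,dz .$$
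The OOBGK interval of [7] has endpoints $\hat m(x)+\hat F_n^{-1}(\beta\mid x)$ for $\beta=\alpha/2$ and $1-\alpha/2$. The unweighted interval of [16] adds the ordinary empirical quantiles of the $\hat e_i$ to $\hat m(x)$.

### 2.2 Stability of a GLS Tree

Define
$$\Lambda(t)=\limsup_{n\to\infty}\ \max_{\Phi}\ \big\|\Phi(\Phi^TQ\Phi)^{-1}\Phi^TQ\big\|_{\infty\to\infty},$$
where the maximum is over partitions of the sites into leaves of size at least $n/t$. This is the largest leaf value obtainable from responses in $[-1,1]$. For ordinary trees it equals 1. Every partition can occur: if the leaf label is the only covariate, a fully grown tree recovers it under any splitting criterion.

Write $w^{\langle c\rangle}=\operatorname{sgn}(w)|w|^c$ entrywise. With $w$ ranging over nonzero finitely supported real sequences, let
$$J_r(w)=\langle Aw,w^{\langle r-1\rangle}\rangle,\qquad \mu_r=\inf_w\frac{J_r(w)}{\|w\|_r^r},\qquad r^*=\sup\{r\ge2:\mu_r>0\}.$$
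The matrix $A$ is called accretive on $\ell^r$ when $\mu_r\ge0$. By Lemma A.1, $r^*>2$, and $r^*$ is finite exactly when $\xi<0$.

**Theorem 2.1** *Under Assumption 1, there are constants $c,C>0$ such that for all large $t$:*

*(a) if $\xi>0$, then $\Lambda(t)\le C$;*

*(b) if $\xi=0$, then $c\log t/\log\log t\le\Lambda(t)\le C\log t$;*

*(c) if $\xi<0$, then $c\,t^{1/r^*}\le\Lambda(t)\le C\,t^{1/r^*}$.*

Part (a) is a form of the familiar bound for diagonally dominant systems [12]. Parts (b) and (c) show that dominance is also necessary, so a lower bound on the eigenvalues of $Q$ cannot replace it.

### 2.3 Uniform Prediction and the Critical Dimension

The next theorem needs neither dominance nor a model for the covariates. It uses conditions on the working precision (Assumption 1), the mean and errors (Assumption 2), and the resampling (Assumption 3). Here $F$ is the distribution function of $\epsilon_i$ and $\gamma$ is the Hölder exponent of $m$.

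**Theorem 2.2** *Under Assumptions 1–3, suppose that with probability tending to one every leaf has diameter at most $\ell_n$ and contains at least $k_n$ of the $X_i$, where $k_n/\log n\to\infty$. Fix $2\le s<r^*$ and put $\Delta_n=\ell_n^\gamma+k_n^{-1/2}\log n$.*

*(a) With probability tending to one, every tree satisfies*
$$\Big(\frac1n\sum_i|\hat m_b(X_i)-m(X_i)|^s\Big)^{1/s}\le C\Delta_n,\qquad \|\hat m_b-m\|_\infty\le C(n/k_n)^{1/s}\Delta_n .$$

*(b) If $(n/k_n)^{1/s}\Delta_n\to0$ and $h\to0$, then for each $\beta\in(0,1)$,*
$$\sup_{x,e}|\hat F_n(e\mid x)-F(e)|\xrightarrow{p}0,\qquad \sup_x\big|\hat m(x)+\hat F_n^{-1}(\beta\mid x)-m(x)-F^{-1}(\beta)\big|\xrightarrow{p}0 .$$
*In particular, the coverage of the OOBGK interval tends to $1-\alpha$ uniformly in $x$.*

The factor $(n/k_n)^{1/s}$ cannot be removed. Call a covariate process a *regular design* if it is stationary, has finite dependence range, and has uniform marginal law on $[0,1]^p$. Call a forest *$\kappa$-balanced* if all sides of all leaves lie between two fixed positive multiples of $n^{-\kappa}$. An example is DART restricted to cuts that leave all sides at least $n^{-\kappa}$, grown until no such cut remains.

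**Theorem 2.3** *Under Assumptions 1–3, let $\xi<0$ and $\zeta>0$, and consider $\kappa$-balanced forests with $0<\kappa\le1/(4p+2)$.*

*(a) For every regular design and every $\gamma$-Hölder $m$,*
$$\mathbb P\big(\|\hat m-m\|_\infty\le n^{\kappa(p/r^*-\gamma+\zeta)}\big)\to1 .$$

*(b) If $\gamma<p$, there are a regular design and a $\gamma$-Hölder $m$, not depending on $n$, $\kappa$ or the splitting rule, such that every such forest satisfies*
$$\mathbb P\big(\|\hat m-m\|_\infty\ge n^{\kappa(p/r^*-\gamma-\zeta)}\big)\to1 .$$

**Corollary 2.4** *Consider the setting of Theorem 2.3, with $h\to0$.*

*(a) If $p<\gamma r^*$, the conclusions of Theorem 2.2(b) hold for every regular design and every $\gamma$-Hölder $m$.*

*(b) If $p>\gamma r^*$, there are a regular design and a $\gamma$-Hölder $m$ with $\|\hat m-m\|_\infty\xrightarrow{p}\infty$. In this model the two limits in Theorem 2.2(b) cannot both hold. For the unweighted out-of-bag interval, the infimum over $x$ of the coverage of an independent response, given the training data and forest, tends to zero in probability.*

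## 3 An Autoregressive Example

A stationary first-order autoregression always has $\xi>0$. The next simplest model is $\rho=(1,-2\phi,\phi^2)$ with $0<\phi<1$, a lattice analogue of the Matérn process with smoothness $3/2$.

**Proposition 3.1** *In this model, $\xi>0$ if and only if the lag-one correlation is below $1/2$. At lag-one correlation $0.8$, we have $r^*<10$. As $\phi\uparrow1$, $r^*\to2$.*

Take a Lipschitz mean and errors that follow this model, so that the working covariance can be taken to be the true one. By Corollary 2.4, ten covariates can make the forest diverge at correlation $0.8$, and three suffice at correlations near one. With $Q=I$, balanced forests are uniformly consistent on the same data, by Theorem 2.2. The divergence is therefore caused by the GLS adjustment.

## 4 Conclusion

Diagonal dominance is exactly the condition for GLS trees to be bounded uniformly over partitions. Uniform prediction with $p$ covariates needs only the weaker condition $p<\gamma r^*$. Replacing $A$ by $A+\tau I$ adds $\tau$ to every $\mu_r$, so a ridge on the precision restores this condition.

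The lower bounds are worst-case statements. The design in Theorem 2.3(b) has specially arranged dependence between neighboring covariates, and its bad points move with $n$. The local weights of OOBGK may cancel a bias shared by all points near $x$, so we do not claim that OOBGK itself undercovers there. We treat $Q$ as fixed rather than estimated. The case $p=\gamma r^*$, lower bounds for $\kappa>1/(4p+2)$, and the $\log\log t$ gap in Theorem 2.1(b) remain open.

## A Appendix

### A.1 Assumptions

**Assumption 1** WORKING PRECISION *The matrix $L$ is invertible and lower triangular. Its leading $q\times q$ block and the coefficients $\rho_0,\dots,\rho_q$ are fixed, and $\lambda>0$.*

This keeps Assumption 2 of [7] and replaces their Assumption 3 by positivity of the spectrum.

**Assumption 2** MEAN AND ERRORS *The function $m$ is Hölder continuous with exponent $\gamma\in(0,1]$. The errors form a nondegenerate centered stationary Gaussian sequence with bounded spectral density, independent of the covariates.*

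**Assumption 3** FOREST *The resamples are independent bootstrap samples of size $n$, independent of the data. Also $n_{tree}\le n$ and $n_{tree}/\log n\to\infty$. Leaves are boxes, and may depend in any way on the data, the resamples and further randomness.*

Below, $P=\Phi(\Phi^T\Phi)^{-1}\Phi^T$ averages a vector within leaves. The GLS fit of $y$ is the leaf-constant vector $u$ with $PQ(u-y)=0$. Finite vectors are extended by zeros when $A$ is applied. We prove the main results first and two supporting lemmas afterwards.

### A.2 Proofs of the Main Results

**[Proof of Theorem 2.1]**

**Upper bounds.** Let $u$ be leaf-constant and $2\le s<r^*$. Since $u^{\langle s-1\rangle}$ is also leaf-constant, $J_s(u)=\langle PA_nu,u^{\langle s-1\rangle}\rangle$. Hölder's inequality gives
$$\mu_s\|u\|_s\le\|PA_nu\|_s.\tag{1}$$
Suppose that $\|PA_nu\|_\infty\le1$ and that leaves have size at least $n/t$. Then $M=\|u\|_\infty\le t^{1/s}/\mu_s$. By Lemma A.1, letting $s\to\infty$ gives $M\le1/\xi$ when $\xi>0$. Taking $s=2+\log t$ gives $M\le C\log t$ when $\xi=0$.

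For $\xi<0$ we work at the endpoint $r=r^*$, where $J_r\ge0$. Assume $M>0$ and set
$$g=u^{\langle r-1\rangle},\qquad \eta=\frac{\lambda}{2(r-1)\bar a},\qquad w=u-\eta M^{2-r}g .$$
Each $w_i$ is $u_i$ times a factor in $[1-\eta,1]$. Hence $|w_i^{\langle r-1\rangle}-g_i|\le(r-1)\eta|g_i|$, and
$$\langle Ag,w^{\langle r-1\rangle}\rangle\ge\frac\lambda2\|g\|_2^2\ge\frac{\lambda n}{2t}M^{2r-2}.$$
Since $J_r(w)\ge0$ and $w$ is leaf-constant,
$$\eta M^{2-r}\langle Ag,w^{\langle r-1\rangle}\rangle\le\langle PA_nu,w^{\langle r-1\rangle}\rangle\le\sum_i|u_i|^{r-1}\le Cn .$$
The last step uses (1) with $s=\max(2,r-1)<r^*$. Together these give $M^r\le Ct$.

Finally, the GLS fit $u$ of a vector in $[-1,1]^n$ satisfies $\|PA_nu\|_\infty\le C+C(t/n)\|u\|_\infty$, because $Q-A_n$ has a bounded number of bounded entries. The last term is absorbed as $n\to\infty$. This proves all three upper bounds.

**A random pattern orthogonal to its level sets.** Let $\xi<0$ and $r\in(r^*,r^*+1]$. Some finitely supported $w$ has $J_r(w)<0$, whereas $J_r>0$ on nonzero multiples of a coordinate vector. Moving along the segment from $w$ to that vector and rescaling, we obtain
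$$J_r(w)=0,\qquad\|w\|_\infty=1 .$$
Put $V=\|w\|_r^r$. Let $Z$ be symmetric with $\mathbb P(|Z|>z)=z^{-r}$ for $z\ge1$. Call an entry of $Zw$ *high* if its modulus exceeds 1, and *low* otherwise. Keep the entries within distance $q$ of a high entry, list them in order, and add $q$ zeros at each end. Call the resulting finite string the *word* $U$.

The word has bounded length and the same law as $-U$. Each high entry keeps its $q$ neighbors on both sides. There is at least one high entry, and the expected number is $V$, so the expected length is at most $(4q+1)V$.

For $w_i\neq0$, the entry $Zw_i$ is high with probability $|w_i|^r$, and given this it has the law of $Z$. Thus, for square-integrable $\varphi(Z)$ with $\varphi$ vanishing on $[-1,1]$,
$$\mathbb E\sum_i\varphi(U_i)=V\,\mathbb E\varphi(Z),\qquad \mathbb E\langle AU,\varphi(U)\rangle=J_r(w)\,\mathbb E[Z\varphi(Z)]=0.\tag{2}$$
For odd functions define $[f,g]=V^{-1}\mathbb E\langle Af(U),g(U)\rangle$. If $f$ vanishes on $[-1,1]$, then (2) gives
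$$\lambda\,\mathbb Ef(Z)^2\le[f,f]\le\bar a\,\mathbb Ef(Z)^2.\tag{3}$$

Split $\{|z|>1\}$ into $2t$ intervals of equal probability under $Z$. Let $\mathcal V_t$ consist of the odd functions that are constant on these intervals and zero on $[-1,1]$. Put $y(z)=-z\mathbf 1\{|z|\le1\}$, and define $u\in\mathcal V_t$ by
$$[u,\varphi]=[y,\varphi]\qquad\text{for all }\varphi\in\mathcal V_t.\tag{4}$$
We claim that
$$\|u\|_\infty\ge c\,t^{1/r}\quad\text{for }t\ge t_0,\qquad\text{with }c,t_0\text{ independent of }r\text{ and }w.\tag{5}$$

Let $G(z)=z\mathbf 1\{|z|>1\}$. Since $G-y$ is the identity function, (2) shows that $u$ is also the $[\cdot,\cdot]$-projection of $G$ onto $\mathcal V_t$. Compare it with the function $\varphi$ that is zero on the two unbounded intervals and equals the inner endpoint on each of the others. Because $|Z|^{-r}$ is uniform on $(0,1)$, (3) gives
$$\frac{\lambda}{\bar a}\,\mathbb E(Z-u(Z))^2\le\mathbb E(Z-\varphi(Z))^2\le\int_0^{1/t}x^{-2/r}dx+\frac1t\sum_{j\ge1}\frac{t^{2/r}}{j^2}\le\Big(\frac r{r-2}+2\Big)t^{2/r-1}.$$
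With $M=\max(1,\|u\|_\infty)$, we also have
$$\mathbb E(Z-u(Z))^2\ge M^2\,\mathbb P(|Z|>2M)=2^{-r}M^{2-r}.$$
This proves (5). The constants are uniform because $2<r^*<r\le r^*+1$.

**Lower bound in (c).** Concatenate $N$ independent words and their negatives, and double the length by appending zeros. Form leaves according to which of the $2t$ intervals, or $[-1,1]$, contains each entry. Obtain the responses by applying $y$ to the entries.

Let $u_N\in\mathcal V_t$ solve the sample version of (4). It satisfies the normal equations against odd leaf-constant functions by definition. It satisfies them against even ones because each word cancels its negative. The zero padding removes interactions between words and with the corner blocks of $Q$. So $u_N$ gives the GLS fit.

By the law of large numbers, $u_N\to u$ almost surely, and every leaf has limiting share at least $1/(4(4q+1)t)$. Hence $\Lambda(5(4q+1)t)\ge ct^{1/r}$. Let $r\downarrow r^*$ and use the monotonicity of $\Lambda$.

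**Lower bound in (b).** For $1\le k\le K$, define a string $u^{(k)}$ on positions $-2q,\dots,2q$ by
$$u^{(k)}_0=k,\qquad u^{(k)}_j=-(k-1)\operatorname{sgn}a_j\quad(j\ne0).$$
Since $\xi=0$, we have $(Au^{(k)})_0=a_0$. Give this string the response $y_k$ at its center and zero elsewhere. Concatenate $W^{K-k}$ copies of it and of its negative, for all $k$, where $W=\lceil2q\bar a(K+2)/a_0\rceil$. Take the level sets of the concatenation $u$ as leaves.

The normal equation for level $K$ is $y_K=1$. For $1\le k<K$ it is
$$Wa_0(1-y_k)+T_{k+1}=0,$$
where $T_{k+1}$ collects the off-center sites of the strings $\pm u^{(k+1)}$. If $|y_{k+1}|\le2$, then $|T_{k+1}|\le2q\bar a(K+2)$. Downward induction therefore gives a solution with all $|y_k|\le2$. The other levels follow by symmetry.

So $u$ is the GLS fit, and $\|u\|_\infty=K$. Repeating the whole string lets $n\to\infty$. Thus $\Lambda(t)\ge K/2$ for $t\ge2(4q+1)KW^K$, which gives the claim. ∎

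**[Proof of Theorem 2.2]**

(a) Work on the event of Lemma A.2. By (1) and Lemma A.2(b), every leaf-constant $u$ satisfies
$$\|PQ_bu\|_s\ge\tfrac12\mu_s\|u\|_s .$$
In particular, the leaf values are well defined. Choose a leaf-constant function $\bar m$ with $\|m-\bar m\|_\infty\le C\ell_n^\gamma$, and let $u$ be the vector of values of $\hat m_b-\bar m$ at the $X_i$. Then
$$PQ_bu=PQ_b(m-\bar m)+PQ_b\epsilon,$$
which has maximum norm at most $C\Delta_n$ by Lemma A.2(a) and (c). Hence $\|u\|_s\le Cn^{1/s}\Delta_n$. Both bounds follow, since $\|u\|_\infty\le k_n^{-1/s}\|u\|_s$.

(b) Part (a) and Lemma A.2(d) give $\|\hat m-m\|_\infty\xrightarrow{p}0$ and $\max_i|\hat e_i-\epsilon_i|\xrightarrow{p}0$. Each weight vector $v(x)$ is a mixture of uniform distributions on sets
$$O=\{i:X_i\in B,\ n_{ib}=0\},$$
where $B$ is a box and $|O|\ge k_n/8$. Given the covariates and resamples, there are at most $n(n+1)^{2p}$ such sets.

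For Lipschitz $\varphi$, the average $|O|^{-1}\sum_{i\in O}\varphi(\epsilon_i)$ is a $C|O|^{-1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a union bound show that all these averages converge uniformly to $\mathbb E\varphi(\epsilon_1)$. Sandwiching indicators of half-lines between finitely many Lipschitz functions yields
$$\sup_{x,e}\Big|\sum_iv_i(x)\mathbf 1\{\epsilon_i\le e\}-F(e)\Big|\xrightarrow{p}0 .$$
Since $F$ is uniformly continuous, this limit survives replacing $\epsilon_i$ by $\hat e_i$ and smoothing with $h\to0$. Since $F$ is strictly increasing, the quantiles converge uniformly as well. ∎

**[Proof of Theorem 2.3]**

Write $\ell=n^{-\kappa}$, so that $n^{-1/2}\le\ell^{2p+1}$. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to constants and powers of $\log n$, holding for all trees with probability tending to one.

We use the following Vapnik–Chervonenkis bound. If $(X_i,W_i)$ is stationary with a fixed finite dependence range and $|W_i|\le1$, then
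$$\sup_{\text{boxes }B}\Big|\frac1n\sum_i\mathbf 1_B(X_i)W_i-\mathbb E[\mathbf 1_B(X_0)W_0]\Big|\lesssim n^{-1/2}.\tag{6}$$
It follows from the independent case by splitting the indices into residue classes. Taking $W_i=1$ shows that each leaf $B$ contains $(1+o(1))n|B|$ points. So Theorem 2.2(a) applies with $k_n\asymp n\ell^p$ and $\Delta_n\asymp\ell^\gamma$. Choosing $s$ close to $r^*$ proves (a).

For (b), fix a small $\delta\in(0,1)$ with $p(1-\delta)/(r^*+1)>\delta/4$. Choose
$$2\le s<r^*<r\le r^*+1,\qquad p(1/s-1/r)<\delta/8 .$$
Let $U$ be the word constructed above for this $r$, and let $N_0$ bound its length.

**The design.** Toss a fair coin at each site of $\mathbb Z$. Start an independent copy of $U$ at each head followed by $N_0$ tails. These words do not overlap. Independently give each word a type $j\ge1$ with probability $\pi_j=1/(j(j+1))$. A site carries a high entry with probability $\omega=2^{-N_0-1}V<1$.

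Divide the cube along its first axis into slabs $S_j$ of width $\omega\pi_j$ and slabs $R_j$ of width $(1-\omega)\pi_j$. Let $R=\bigcup_jR_j$. Cut each side of $S_j$ into $2^j$ equal parts. Match the resulting $2t_j=2^{jp}$ boxes with the intervals defining $\mathcal V_{t_j}$. Let $g_j$ vanish outside $R_j$, and on $R_j$ let it be the product of $p$ sine waves, each making
$$N_j=\big\lceil2^{j(1+\delta/4)/(1-\delta)}\big\rceil$$
full periods along one side and vanishing at its ends.

Given the words and types, draw the $X_i$ independently:

- At a high entry of a word of type $j$, $X_i$ is uniform on the matching box of $S_j$.
- At a low entry $z$ of a word of type $j$, $X_i$ has density $(1+y(z)g_j)/|R|$ on $R$.
- At a site outside all words, $X_i$ is uniform on $R$.

Each box of $S_j$ receives probability equal to its volume, and the terms $y(z)g_j$ average to zero by symmetry. So this is a regular design. Set
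$$m=\sum_jj^{-4}N_j^{-\gamma}g_j .$$
This function is $\gamma$-Hölder, because $g_j$ has Hölder seminorm at most $Cj^2N_j^\gamma$.

**A test function.** Choose $j=j(n)$ with $2^{-j}\asymp\ell^{1-\delta}$. Then
$$j=O(\log n),\qquad t:=t_j\asymp\ell^{-p(1-\delta)},\qquad N_j\asymp\ell^{-1-\delta/4}.$$
Let $u$ solve (4), and choose $z_0$ with $u(z_0)=\|u\|_\infty$. Let $B^\pm\subset S_j$ be the boxes matching $\pm z_0$. Define $\psi\in\mathcal V_t$ by $[\psi,\varphi]=\varphi(z_0)$ for all $\varphi\in\mathcal V_t$. By (4), $[\psi,y]=\|u\|_\infty$.

Put $s'=s/(s-1)$ and $\chi=\psi^{\langle s'-1\rangle}$, so that $\psi=\chi^{\langle s-1\rangle}$. Then
$$\mu_s\,\mathbb E|\psi(Z)|^{s'}\le[\psi,\chi]=\chi(z_0)\le\big(2t\,\mathbb E|\psi(Z)|^{s'}\big)^{1/s}.$$
Let $\Psi$ equal the matching value of $\psi/(\omega\pi_j)$ on each box of $S_j$, and zero elsewhere. The last display gives
$$\|\Psi\|_{L^{s'}}\lesssim t^{1/s},\qquad\|\Psi\|_\infty\lesssim t\lesssim\ell^{-p}.\tag{7}$$

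For a bounded deterministic function $f$ on the cube, let $\mathcal L(f)=\mathbb E[f(X_0)(A\Psi(X))_0]$. Only sites in words of type $j$ contribute. Let $\tilde f(z)$ be the conditional mean of $f(X_i)$ at an entry $z$ of such a word. The even part of $\tilde f$ contributes nothing by symmetry, so $\mathcal L(f)=[\psi,\tilde f_{\rm odd}]$. On $[-1,1]$ we have $\tilde f_{\rm odd}=y\,|R|^{-1}\int fg_j$. Writing $\bar f_B$ for the average of $f$ over $B$, we obtain
$$\tfrac12(\bar f_{B^+}-\bar f_{B^-})=\mathcal L(f)-\frac{\|u\|_\infty}{|R|}\int fg_j.\tag{8}$$
This holds for every $f$, so we may evaluate it at the realized error $f=\hat m_b-m$.

**Bounding the first term.** By Theorem 2.2(a), the empirical $L^s$ norm of $f$ is $\lesssim\ell^\gamma$. Also $\int|f|\lesssim\ell^\gamma$, because leaf frequencies are comparable to volumes and $m$ varies by $O(\ell^\gamma)$ on a leaf.

Let $\Psi_b$ equal $\Psi$ on the leaves where $\Psi$ is constant, and zero on the others. Then $|\Psi-\Psi_b|\le|\Psi|\mathbf 1_{\mathcal N}$, where $\mathcal N$ is the deterministic set of points of $S_j$ within $C\ell$ of the boundary of their box. This set fills a fraction $\lesssim\ell^\delta$ of each box. By (7) and Markov's inequality, the empirical $L^{s'}$ norms of $\Psi$ and $\Psi\mathbf 1_{\mathcal N}$ are $\lesssim t^{1/s}$ and $\lesssim\ell^{\delta/2}t^{1/s}$.

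With functions evaluated at the $X_i$, the normal equations give
$$\langle Q_bf,\Psi\rangle=\langle Q_bf,\Psi-\Psi_b\rangle+\langle PQ_b\epsilon,\Psi_b\rangle .$$
By Lemma A.2, $\|Q_b\|_{s\to s}\lesssim1$ and $\|PQ_b\epsilon\|_\infty\lesssim(n\ell^p)^{-1/2}\le\ell^2$. Hölder's inequality then yields
$$n^{-1}|\langle Q_bf,\Psi\rangle|\lesssim\ell^{\gamma+\delta/2}t^{1/s}.$$

Next, simultaneously for $g=m$ and all box indicators $g$,
$$\big|n^{-1}\langle Q_bg,\Psi\rangle-\mathcal L(g)\big|\lesssim\|\Psi\|_\infty n^{-1/2}.$$
Indeed, given the covariates, $\langle Q_bg,\Psi\rangle$ is a sum of $n$ independent terms bounded by $C\|\Psi\|_\infty$, and its mean is $\langle Qg,\Psi\rangle$. Hoeffding's inequality and a union bound over the trees and the sets $\{i:X_i\in B\}$ control the difference. Then (6) replaces $n^{-1}\langle Qg,\Psi\rangle$ by $\mathcal L(g)$, with end effects $O(\|\Psi\|_\infty/n)$.

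The absolute leaf values sum to at most $C\ell^{-p}\int|\hat m_b|\lesssim\ell^{-p}$. So the corresponding error for $f$ is $\lesssim\ell^{-2p}n^{-1/2}\le\ell^\gamma$. Altogether,
$$|\mathcal L(f)|\lesssim\ell^\gamma\big(1+\ell^{\delta/2}t^{1/s}\big).\tag{9}$$

**Bounding the second term.** We have
$$\int mg_j=2^{-p}|R_j|j^{-4}N_j^{-\gamma}\gtrsim\ell^{\gamma+\gamma\delta/4}.$$
For a leaf $B$, the product form of $g_j$ gives $|\int_Bg_j|\le N_j^{-p}\le C\ell^{p\delta/4}|B|$. On leaves meeting $R_j$ we have $|m|\le C\ell^\gamma$, so $|\hat m_b|\le|f|+C\ell^\gamma$ there. Hence $|\int\hat m_bg_j|\lesssim\ell^{\gamma+p\delta/4}$. Since $\gamma<p$, this is negligible compared with $\int mg_j$. With (5) and $\gamma\le1$,
$$-\frac{\|u\|_\infty}{|R|}\int fg_j\gtrsim t^{1/r}\ell^{\gamma+\delta/4}.\tag{10}$$

By the choice of $\delta$, $s$ and $r$, the right side of (10) exceeds that of (9) by a positive power of $n$. So the left side of (8) is positive and $\gtrsim t^{1/r}\ell^{\gamma+\delta/4}$ for every tree. The boxes $B^\pm$ are the same for all trees, and averaging gives
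$$\|\hat m-m\|_\infty\gtrsim\ell^{\gamma+\delta/4-p(1-\delta)/r}.$$
The exponent tends to $\gamma-p/r^*$ as $\delta\to0$, which proves (b). ∎

**[Proof of Corollary 2.4]**

If $p<\gamma r^*$, choose $s\in[2,r^*)$ with $p<\gamma s$ and apply Theorem 2.2(b).

If $p>\gamma r^*$, Theorem 2.3(b) with small $\zeta$ gives the divergence. The two limits in Theorem 2.2(b) would together imply $\|\hat m-m\|_\infty\xrightarrow{p}0$, so they cannot both hold. By Lemma A.2(d) and Theorem 2.2(a), with probability tending to one,
$$\frac1n\sum_i|\hat e_i-\epsilon_i|\le8\max_b\frac1n\sum_i|\hat m_b(X_i)-m(X_i)|\le C\Delta_n\to0 .$$
So the empirical residual quantiles are bounded in probability. At a point where $|\hat m-m|$ is at least half its supremum, the distance from $m(x)$ to the unweighted interval therefore diverges. ∎

**[Proof of Proposition 3.1]**

Here $a_0=1+4\phi^2+\phi^4$, $a_1=-2\phi(1+\phi^2)$ and $a_2=\phi^2$. Thus $\xi=(1+\phi^2)(1-4\phi+\phi^2)$. The lag-one correlation is $2\phi/(1+\phi^2)$, which gives the first claim.

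Correlation $0.8$ means $\phi=1/2$ and $16(a_0,a_1,a_2)=(33,-20,4)$. Let $w$ repeat the period $(3,4,3,-3,-4,-3)$. Then $16Aw$ equals $-12$ where $w=4$ and $75$ where $w=3$. Each half period contributes $150\cdot3^9-12\cdot4^9<0$ to $16J_{10}$. A long truncation therefore has $J_{10}<0$.

The last claim reflects the failure of $L^r$-contractivity for higher-order differential operators [8]. We give a direct argument. Fix $r\in(2,3)$ and put $I(f)=\int f''''f^{\langle r-1\rangle}$. Take $f_0\in C_c^\infty(\mathbb R)$ equal to $x$ on $[0,1]$. For $\chi\in C_c^\infty(1/2,1)$ and $0<\tau<1$,
$$I\big(f_0+\tau\chi(\cdot/\tau)\big)=I(f_0)+\tau^{r-3}\int\chi''''\,(x+\chi)^{\langle r-1\rangle}dx .$$
If $\chi=-\theta\chi_0$ with $0\ne\chi_0\ge0$, the last integral equals
$$-\theta(r-1)(r-2)(r-3)(r-4)\int\chi_0\,x^{r-5}dx+O(\theta^2),$$
which is negative for small $\theta>0$. Taking $\tau$ small gives $f$ with $I(f)<0$.

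At $\phi=1$, $A$ is the fourth difference operator, so $w_i=f(i/N)$ satisfies $N^3J_r(w)\to I(f)$. Fix a large $N$. By continuity, $J_r(w)<0$ for all $\phi$ near 1. ∎

### A.3 Supporting Lemmas

**Lemma A.1** *For $r\ge2$, $\mu_r\ge2\lambda/r+(1-2/r)\xi$. If $\xi\ge0$, then $r^*=\infty$. If $\xi<0$, then $2+2\lambda/|\xi|\le r^*<\infty$, and $\mu_r$ is positive, zero or negative according as $r<r^*$, $r=r^*$ or $r>r^*$.*

**[Proof of Lemma A.1]**

We have $\frac{d}{d\tau}\|e^{-\tau A_n}w\|_r^r=-rJ_r(e^{-\tau A_n}w)$. So $\mu_r\ge c$ if and only if $\|e^{-\tau A_n}\|_{r\to r}\le e^{-c\tau}$ for all $n$ and all $\tau\ge0$. Also $\mu_2=\lambda$, and separating the diagonal gives $\|e^{-\tau A_n}\|_{\infty\to\infty}\le e^{-\xi\tau}$. The Riesz–Thorin theorem gives the stated inequality and shows that $\mu_r$ is a finite concave function of $1/r$.

If $\xi<0$, choose $\theta\in(0,1)$ with $a_0<\theta\sum_{j\ne0}|a_j|$. Let $w_0=1$ and $w_j=-\theta\operatorname{sgn}a_j$ for $j\ne0$. As $r\to\infty$,
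$$J_r(w)\to a_0-\theta\sum_{j\ne0}|a_j|<0 .$$
Concavity now gives the remaining claims. ∎

**Lemma A.2** *Under Assumptions 1–3, let $\eta=(\log n)/k_n\to0$ and fix $s\in[2,\infty)$. With probability tending to one, the following hold for all $b$ and all partitions into boxes containing at least $k_n$ points each:*

*(a) $\max_in_{ib}\le\log n$ and $\|PQ_b\|_{\infty\to\infty}\le C$;*

*(b) $\|P(Q_b-A_n)P\|_{s\to s}\le C\eta^{1/(2s)}$;*

*(c) $\|PQ_b\epsilon\|_\infty\le Ck_n^{-1/2}\log n$;*

*(d) at least one eighth of the points in each leaf are out of bag, and each point is out of bag for at least $n_{tree}/8$ trees.*

**[Proof of Lemma A.2]**

Condition on the covariates and identify a box with the set of indices it contains. There are at most $(n+1)^{2p}$ such sets. As in [13], union bounds over boxes remove the dependence of the leaves on the data.

(a) The first claim is a binomial tail bound. For a box $B$, let $B'$ be the set of rows of $L$ with a nonzero entry in a column from $B$. Then $|B'|\le(q+1)|B|$. Chernoff's bound gives $\sum_{i\in B'}n_{ib}\le C|B|$, except with probability $e^{-c|B|}$. A union bound yields $\sum_{i\in B}\sum_j|(Q_b)_{ij}|\le C|B|$ for all $b$ and all boxes with $|B|\ge k_n$.

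(b) Let $D=P(Q_b-Q)P$. It is symmetric, and $\|D\|_{\infty\to\infty}\le C$ by (a). Fix index sets with $|S|\le|T|$. Then $\langle(Q_b-Q)\mathbf 1_S,\mathbf 1_T\rangle$ is a centered sum of $n$ independent bounded variables with total variance at most $C|S|$. By Bernstein's inequality, its modulus is at most $C(\sqrt{|S|x}+x)$, except with probability $2e^{-x}$.

At most $(n+1)^{4pK}$ pairs $(S,T)$ are unions of at most $K$ boxes each. Take $x=(4p+3)K\log(n+1)$ and sum over $K\ge1$ and $b$. If $S$ and $T$ are unions of leaves, we may use $K\le|T|/k_n$, so
$$|\langle D\mathbf 1_S,\mathbf 1_T\rangle|\le C\big(\sqrt{\eta|S||T|}+\eta|T|\big).$$
The left side is also at most $C|S|$. Treating the cases $\eta|T|\le|S|$ and $\eta|T|>|S|$ separately, we get
$$|\langle D\mathbf 1_S,\mathbf 1_T\rangle|\le C\min\big\{|S|,\ |T|,\ \sqrt{\eta|S||T|}\big\}.$$

We pass from sets to vectors by a level-set argument in the spirit of [2]. For nonnegative leaf-constant $f$ and $g$, integrate the last bound over $S=\{f>x\}$ and $T=\{g>y\}$. Use its first term where $y<\eta^{1/4}x$, its second where $x<\eta^{1/4}y$, and $\sqrt\eta\,(|S|+|T|)$ elsewhere. This gives
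$$|\langle Df,g\rangle|\le C\eta^{1/4}\big(\|f\|_2^2+\|g\|_2^2\big).$$
Splitting into positive and negative parts shows $\|D\|_{2\to2}\le C\eta^{1/4}$. Interpolation gives $\|D\|_{s\to s}\le C\eta^{1/(2s)}$. The symmetric matrix $P(Q-A_n)P$ has absolute row sums at most $C/k_n$, which completes (b).

(c) Given the resample, $\langle Q_b\epsilon,\mathbf 1_B\rangle$ is centered Gaussian with variance at most
$$C\|Q_b\mathbf 1_B\|_2^2\le C\sum_{i\in B'}n_{ib}^2\le C|B|\log n .$$
A union bound over boxes and trees proves the claim.

(d) The indicators $\mathbf 1\{n_{ib}=0\}$ have mean at least $1/4$ for $n\ge2$. They are negatively associated in $i$ [4] and independent in $b$, so Chernoff's bound applies in both directions. The failure probabilities are at most $e^{-|B|/32}$ and $e^{-n_{tree}/32}$, and union bounds finish the proof. ∎
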